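# A Short Proof of Consistency for a Meta-Analytic Estimate Corrected for Publication Bias

Claude

*Autonomous unpublished manuscript*

## Contents

1. Theoretical results
   - 1.1. Consistency of the corrected estimate
   - 1.2. Random-effects weights with estimated heterogeneity
   - 1.3. The limiting condition on the numerator

## 1. Theoretical results

### 1.1. Consistency of the corrected estimate

We give a short proof that the estimate $\widehat\mu_\eta$ of Mathur & VanderWeele (2020) converges to the population mean $\mu$, which is Theorem 1.1 of their Supplement. After setting out the model, we show that a single study's weighted residual has mean zero (Lemma 1.1). Consistency follows at once (Theorem 1.1). Because we center at $\mu$ first, the expected numerator and denominator of $\widehat\mu_\eta$ never have to be evaluated. Section 1.2 covers weights that contain an estimate of heterogeneity, and Section 1.3 discusses a condition that the original proof uses without listing it.

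**Notation and assumptions** All variables refer to the underlying studies, published or not, so we drop the asterisks of the original and write $n$ for its $k^*$. The $n$ studies share a common distribution but may be dependent. A symbol without an index refers to a generic study.

A study has a point estimate $\widehat\theta$ with mean $\mu$, a standard error $\sigma>0$, and an indicator $A$ of being affirmative (positive and statistically significant). Its meta-analytic weight $w>0$ is a function of $\sigma$, such as $\sigma^{-2}$ or $(\sigma^2+\tau^2)^{-1}$. The study is published when two indicators both equal 1: $D$, representing selection on $A$, and $F$, representing selection on $\sigma$.

For a selection ratio $\eta\ge1$, let $\pi=1$ if $A=1$ and $\pi=\eta$ if $A=0$. In Mathur & VanderWeele's model, the probability that $D=1$ depends on $A$ but not on $F$, and is $\eta$ times as large for affirmative studies as for the others. That is, for an unknown constant $p>0$,

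$$P(D=1\mid A,F)=p/\pi. \tag{1.1}$$

With $W=\pi DFw$ denoting a study's total weight, the corrected estimate is

$$\widehat\mu_\eta=\frac{\sum_{i=1}^n W_i\widehat\theta_i}{\sum_{i=1}^n W_i},$$

defined arbitrarily if no study is published. So that the estimate and the assumptions are meaningful, $P(F=1)>0$ and the variables $\widehat\theta$, $w$ and $w\widehat\theta$ are integrable. The assumptions are:

$$E[\widehat\theta\mid\sigma]=\mu \tag{A1}$$

$$E[Dw\mid A,F]=E[D\mid A,F]\;E[w\mid A,F] \tag{A2}$$

$$E[Dw\widehat\theta\mid A,F]=E[D\mid A,F]\;E[w\widehat\theta\mid A,F] \tag{A3}$$

$$F\perp\!\!\!\perp A\mid\sigma \tag{A4}$$

$$E[\widehat\theta\mid F,A,\sigma]=E[\widehat\theta\mid A,\sigma] \tag{A5}$$

$$\frac1n\sum_{i=1}^n W_i\xrightarrow{p}E[W] \tag{A6}$$

$$\frac1n\sum_{i=1}^n W_i\widehat\theta_i\xrightarrow{p}E[W\widehat\theta] \tag{A7}$$

Assumptions (A1)–(A5) are exactly those of the original. By (1.1), the summands in the original (A6) are $W_i/p$, so our (A6) is that assumption without its rate of convergence. Assumption (A7) is the law of large numbers applied in the last display of the original proof. It is automatic for independent studies, and the theorem is false without it (Section 1.3).

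**Lemma 1.1** (Mean-zero weighted residual)**.** *Let $e=\widehat\theta-\mu$. Under (A1)–(A5), $E[We]=0$.*

*Proof.* Subtracting $\mu$ times (A2) from (A3) and using (1.1) gives

$$E[Dwe\mid A,F]=(p/\pi)\,E[we\mid A,F].$$

Multiply by $\pi F$, which is a function of $(A,F)$, and take expectations:

$$E[We]=p\,E[Fwe]. \tag{1.2}$$

Now let $m=E[e\mid A,\sigma]$, a function of $(A,\sigma)$. By iterated expectations,

$$E[e\mid F,\sigma]\overset{\text{(A5)}}{=}E[m\mid F,\sigma]\overset{\text{(A4)}}{=}E[m\mid\sigma]=E[e\mid\sigma]\overset{\text{(A1)}}{=}0. \tag{1.3}$$

Since $Fw$ is a function of $(F,\sigma)$, the right-hand side of (1.2) is zero. □

**Theorem 1.1** (Consistency; Mathur & VanderWeele, 2020)**.** *Under (A1)–(A7), $\widehat\mu_\eta\xrightarrow{p}\mu$ as $n\to\infty$.*

*Proof.* We have $E[W]>0$, because $P(D=F=1)=E[Fp/\pi]>0$. Hence, by (A6), (A7) and Lemma 1.1,

$$\widehat\mu_\eta-\mu\;\xrightarrow{p}\;\frac{E[W\widehat\theta]}{E[W]}-\mu=\frac{E[We]}{E[W]}=0. \qquad\square$$

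The only earlier proof under these assumptions that we know of is Mathur & VanderWeele's. It converts the weights to absolute probabilities and then evaluates the expected numerator and denominator separately. To do so, it splits over the four values of $(F,A)$, integrates against a density of $\sigma$, and recombines two truncated integrals of $\widehat\theta$. Equations (1.2) and (1.3) replace that calculation, with no cases and no densities. They also make no use of how $A$ is defined. Taking $A$ to indicate significance in either direction therefore proves consistency of the two-tailed estimate under the corresponding two-tailed assumptions.

The ideas behind the two equations are standard, and our contribution is only to combine them under (A1)–(A5). Equation (1.2) is a form of the inverse-probability identity of Horvitz & Thompson (1952). Equation (1.3) is a version, for means, of the contraction property of conditional independence (Dawid, 1979). The closest general treatment is Wooldridge (2007), who studies inverse-probability-weighted M-estimators, including the harmlessness of selection on conditioning variables.

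In work on publication bias, Andrews & Kasy (2019) weight moment conditions by inverse publication probabilities specified up to scale. Huang et al. (2021) prove consistency of a related estimate when the whole selection function is correctly specified. Li et al. (2026) use the present weights in meta-regression, assuming independent studies and normal sampling errors. In the setting above, selection through $F$ is left unmodeled, and $D$ satisfies only (1.1) and two moment conditions.

### 1.2. Random-effects weights with estimated heterogeneity

In practice, random-effects weights contain an estimate $\widehat\tau^2$. The original proof treats such weights as approximately fixed given $\sigma$ when there are many studies. We formalize this as convergence of $\widehat\tau^2$ to a constant, and prove that the approximation is valid. The constant need not be the true heterogeneity, so $\widehat\tau^2$ may itself be distorted by publication bias.

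**Corollary 1.1** (Estimated weights)**.** *Let $\widehat\tau^2\ge0$ be any statistic with $\widehat\tau^2\xrightarrow{p}t$ for a constant $t\ge0$, and suppose the assumptions of Section 1.1 hold for $w=(\sigma^2+t)^{-1}$. Then $\widehat\mu_\eta$ remains consistent when each $w_i$ is replaced by $\widehat w_i=(\sigma_i^2+\widehat\tau^2)^{-1}$.*

*Proof.* The replacement changes each of the averages in (A6) and (A7) by at most

$$R_n=\frac{\eta}{n}\sum_{i=1}^n|\widehat w_i-w_i|\,\big(1+|\widehat\theta_i|\big),$$

so it suffices to show that $R_n\xrightarrow{p}0$. Fix $\delta>0$. With probability tending to 1, both $\widehat\tau^2\ge t/2$ and $|\widehat\tau^2-t|\le\delta$. On that event, every $i$ satisfies $0<\widehat w_i\le2w_i$, and so

$$|\widehat w_i-w_i|=|\widehat\tau^2-t|\,\widehat w_iw_i\le w_i\min(1,2\delta w_i).$$

For each $\varepsilon>0$, Markov's inequality then gives

$$\limsup_{n\to\infty}P(R_n>\varepsilon)\le\frac{\eta}{\varepsilon}\,E\Big[w\big(1+|\widehat\theta|\big)\min(1,2\delta w)\Big].$$

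The right-hand side tends to 0 as $\delta\downarrow0$, by dominated convergence. □

### 1.3. The limiting condition on the numerator

The original proof ends by replacing the average of $W_i\widehat\theta_i/p$ with its expectation. That step is precisely (A7), and it does not follow from the other assumptions.

For example, take $\eta=1$ and $D_i=F_i=\sigma_i=w_i=1$ for all $i$. Let $\widehat\theta_i=\mu+Z+\epsilon_i$, where $Z,\epsilon_1,\epsilon_2,\dots$ are independent standard normal variables. Assumptions (A1)–(A5) hold because $\sigma$, $D$ and $F$ are constant, and (A6) holds with zero error. Yet $\widehat\mu_\eta$ converges to $\mu+Z$.

For independent studies, both (A6) and (A7) follow from the law of large numbers for integrable variables. The same is true for independent clusters of at most $b$ studies, since grouping studies by their position within a cluster splits each sum into at most $b$ sums of independent, identically distributed terms. In these settings, (A1)–(A5) alone give Theorem 1.1.
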